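# Joint Recovery of Complementary Binary Signals with Biased Measurement Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Box-constrained least squares recovers a binary signal exactly when it recovers the complement. This work considers $q$ binary signals that add up to the all-one vector, are measured by the same biased random matrix, and are recovered jointly by simplex-constrained least squares. We determine the exact phase transition for every $q$ and all support proportions, in particular for $0/1$-Bernoulli matrices, and prove stability above it. For $q\ge3$ the signals need not be recovered together: there can be up to $q-1$ transitions, and we describe the solution set between them. Supports of equal size have a single transition, which for three signals of length $N$ lies at $5N/12$ measurements.

## 1 Introduction

A binary signal $\mathbb 1_K$ and its complement describe a partition of $[N]$ into two sets. Flinth and Keiper [FK] based their analysis of biased measurements on the symmetry between the two. The box $[0,1]^N$ and the measurements single out one of them if and only if they single out the other, and then no regularizer is needed.

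We ask what becomes of this picture for a partition into $q$ sets $K_1,\dots,K_q$. *If the $q$ complementary signals are measured by one biased matrix, are they still recovered together, and from how many measurements?*

Write $x_i=b$ if $i\in K_b$, and call $b$ the *letter* of $i$. Let $X_0=[\mathbb 1_{K_1},\dots,\mathbb 1_{K_q}]\in\{0,1\}^{N\times q}$. Given $B=AX_0+E$, where $A\in\mathbb R^{m\times N}$ and $E$ is noise, we solve
$$\min\|AX-B\|\quad\text{subject to}\quad X\ge0,\quad X\mathbb 1=\mathbb 1.\tag{$P_{LS}$}$$
For $q=2$ this is box-constrained least squares, and for $E=0$ it is a linear feasibility problem. It uses neither the sizes of the sets nor the noise level.

Throughout, $q$ is fixed, the partition is deterministic, and $N\to\infty$ with
$$|K_b|/N\to\pi_b>0,\qquad m/N\to\alpha\in(0,1).$$

### 1.1 Biased Measurement Matrices

We use the model of [FK],
$$A=\mu\mathbb 1\mathbb 1^T+D,\tag{1.1}$$
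where $\mu>0$ is fixed and the entries of $D$ are independent copies of a fixed bounded, centered random variable. We normalize its variance to one. Up to scaling, this includes $0/1$-Bernoulli matrices of any fixed density.

We will need one fact about such matrices. It combines the standard operator norm bound with [RV, Theorem 1.1].

**(S)** Consider an $n_1\times n_2$ matrix with i.i.d. centered subgaussian entries of variance one, where $n_2+\kappa N\le n_1\le N$. With probability at least $1-Ce^{-cN}$, its singular values lie in $[c\sqrt N,C\sqrt N]$. The constants depend only on $\kappa>0$ and the entry distribution. The upper bound needs only $n_1,n_2\le N$.

### 1.2 Reconstruction of One Binary Signal

For centered Gaussian matrices, the box constraint alone has its transition at $N/2$ [DT]. The transition of box-constrained basis pursuit is the curve $\Delta_{\rm bin}$ of [St, KKLP]. Following an observation on nonnegative signals [KJ], it was shown in [FK] that the box alone suffices for biased matrices once $m\gtrsim\min(k,N-k)\log N$, where $k=|K|$. The experiments there point to the symmetrized curve $\min\{\Delta_{\rm bin}(k),\Delta_{\rm bin}(N-k)\}=N\Delta(k/N)$, where
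$$\Delta(p)=\min_{\lambda\in\mathbb R}\ \big\{p\,\mathbb E(g-\lambda)_-^2+(1-p)\,\mathbb E(g-\lambda)_+^2\big\},\qquad g\sim\mathcal N(0,1).$$
Structured biased matrices are treated in [Ke], and biased Gaussian matrices by the replica method in [DO].

Sharp thresholds of this kind usually come from the statistical dimension [ALMT] and its universality [OT]. That theory does not apply for $q\ge3$, because the subspace $\{W:AW=0\}$ is far from uniformly distributed even when $A$ is Gaussian.

### 1.3 Reconstruction from Pooled Data

For a $0/1$ matrix, a row of $AX_0$ counts each letter in a pool of indices. This is the *pooled data problem*. Exhaustive search needs on the order of $N/\log N$ random pools [E1, SC]. Message passing with a known prior was studied in [E2], and rigorously in [TPSV]. The latter paper also tests convex relaxations numerically, without guarantees.

The dual of our question concerns linear separability of $q$ classes, which has been studied by the replica method [WRBM]. For Gaussian data there are rigorous asymptotics of convex problems with matrix unknowns [AMS] and, very recently, a min-max theorem for matrix variables [MM]. Neither is used here. We are not aware of a previous rigorous threshold for $(P_{LS})$ with $q\ge3$.

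### 1.4 Main Results

Let $V=\{w\in\mathbb R^q:\sum_bw_b=0\}$. The tangent cone of the simplex at its vertex $e_b$ is
$$H_b=\{w\in V: w_{b'}\ge0\text{ for all }b'\ne b\}.$$
For an inner product $M$ on $V$, let $\Pi_b^M$ be the projection onto $H_b$ in the norm $\|\cdot\|_M$. Define
$$\delta(\pi)=\sup_{\Sigma}\ \inf_{M,\ \lambda\in V}\ \frac{\sum_b\pi_b\,\mathbb E\|\Pi_b^M(h-\lambda)\|_M^2}{\mathbb E\|h\|_M^2},\qquad h\sim\mathcal N(0,\Sigma),\tag{1.2}$$
where $\Sigma$ ranges over the nonzero, possibly singular, covariance matrices on $V$. For $q=2$ this equals $\Delta(\pi_1)$.

**Theorem 1.1 (Simplified version of Theorem 3.7).** *If $\alpha>\delta(\pi)$, then with high probability, for all $E$, every solution $X_*$ of $(P_{LS})$ satisfies*
$$\|X_*-X_0\|\le C\|E\|/\sqrt N.$$
*If $\alpha<\delta(\pi)$, then with high probability $X_0$ is not the unique solution for $E=0$.*

*More precisely, there are partitions $\mathcal P(\alpha)$ of the letters, growing finer with $\alpha$, such that the following holds for $E=0$ and all but at most $q-1$ values of $\alpha$. With high probability the program identifies the block of $\mathcal P(\alpha)$ containing each $x_i$, and it excludes no letter of that block for any $i$.*

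Thus $\mathbb 1_{K_b}$ is recovered precisely when $\{b\}$ is a block. Both extremes, one transition and $q-1$ transitions, occur.

**Theorem 1.2 (Simplified version of Theorem 3.8).** *If all $\pi_b$ equal $1/q$, there is a single transition, located at*
$$\delta_q=\mathbb P\Big(g_1+\sum_{b=3}^q(g_b-g_2)_+<g_2\Big),\tag{1.3}$$
*where the $g_b$ are independent standard Gaussians. If the $\pi_b$ decrease quickly enough, the signals are recovered in $q-1$ separate transitions, at explicit locations.*

We have $\delta_2=1/2$ and $\delta_3=5/12$, and $\delta_q$ decreases in $q$. For comparison, decoding three balanced signals one at a time requires the rate $\Delta(1/3)\approx0.464$. For $\pi=(0.45,0.45,0.1)$, the third signal is recovered from the rate $\Delta(0.1)\approx0.256$ on, and the other two from $0.45$ on.

**Remark 1.3.** The results concern a fixed partition and a random matrix. They give no rate of convergence and do not settle what happens exactly at a transition.

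Section 2 studies a limiting problem in a Hilbert space, where $\delta(\pi)$ and $\mathcal P(\alpha)$ arise from convex duality. Section 3 transfers its solutions and certificates to the matrix $A$.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the entrywise norms. The rows of a matrix $W$ are $w_i$. For $S\subset[q]$, let $\pi(S)=\sum_{b\in S}\pi_b$, $I_S=\{i:x_i\in S\}$, and let $V_S$ consist of the vectors in $V$ supported on $S$. The polar cone of $H_b$ is $H_b^\circ=\{z\in\mathbb R^q:z_{b'}\le z_b\text{ for all }b'\}$. Constants $c,C>0$ do not depend on $N$, and "w.h.p." means with probability tending to one.

## 2 Utilizing the Complementarity of the Signals

Let $\mathcal H$ be the cone of matrices $W\in\mathbb R^{N\times q}$ with $w_i\in H_{x_i}$ for all $i$. It is generated by the differences $X-X_0$ with $X$ feasible. Noiseless recovery therefore fails exactly when $AW=0$ for some nonzero $W\in\mathcal H$. We model a typical row of such a $W$ by a random vector.

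### 2.1 Admissible Fields and the Threshold

Let $a\sim\pi$ be a random letter, and let $g_1,g_2,\dots$ be independent standard Gaussians, independent of $a$. Let $L^2$ be the space of square-integrable functions of these variables. Denote by $\mathcal G$ the closed linear span of the $g_j$, and by $\mathsf L$ the orthogonal projection onto $\mathcal G$.

**Definition 2.1.** A *field* is an element $w\in(L^2)^q$. Its *linearity* $\ell(w)$ is the largest $\beta\in[0,1]$ such that
$$\mathbb E(\mathsf L\langle v,w\rangle)^2\ge\beta\,\mathbb E\langle v,w\rangle^2\qquad\text{for all }v\in\mathbb R^q.$$
The field is *admissible* if $w\in H_a$ almost surely and $\mathbb Ew=0$.

Two letters $b\ne b'$ are *linked at level $\alpha$* if $\mathbb E[w_{b'}1_{a=b}]>0$ for some admissible $w$ with $\ell(w)>\alpha$. The partition $\mathcal P(\alpha)$ consists of the connected components of this relation.

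The condition $\mathbb Ew=0$ accounts for the bias, and $\ell(w)>\alpha$ accounts for the equations $DW=0$. Conditions of the latter type appear in the work of Montanari and Zhou on projections of Gaussian point clouds [MZ].

The partition $\mathcal P(\alpha)$ becomes finer as $\alpha$ grows. It is therefore locally constant outside at most $q-1$ *critical* values. All other values are called *regular*.

We will use that $\ell$ is continuous at $w\ne0$ among the fields with values in the range of $\mathbb Eww^T$. Indeed, near $w$ it is the smallest generalized eigenvalue of two matrices, the second of which is positive definite on that range.

**Proposition 2.2.** *We have $\delta(\pi)=\sup\{\ell(w):w\ne0\text{ admissible}\}$. Hence $\mathcal P(\alpha)$ consists of singletons if and only if $\alpha\ge\delta(\pi)$.*

*Proof.* Fix $\beta\in(0,1)$. For a $V$-valued $h\in\mathcal G^q$ with covariance $\Sigma\ne0$, consider the condition
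$$\mathbb E(w-h)(w-h)^T\preceq(1-\beta)\Sigma\quad\text{for some admissible }w.\tag{2.1}$$
If it holds, then $w\ne0$. Moreover, each $\langle v,w\rangle$ either vanishes or has squared cosine at least $\beta$ with $\langle v,h\rangle\in\mathcal G$, so $\ell(w)\ge\beta$.

Conversely, let $w\ne0$ be admissible with $\ell(w)\ge\beta$, and put $h=\mathsf Lw/\beta$. The second moment matrix of $w-\mathsf Lw$ is at most $\beta(1-\beta)\Sigma$, and that of $\mathsf Lw-h$ equals $(1-\beta)^2\Sigma$. Adding them gives (2.1).

It remains to show that (2.1) holds if and only if the infimum in (1.2) is at least $\beta$. The symmetric matrices on $V$ that dominate $\mathbb E(w-h)(w-h)^T$ for some admissible $w$ form a convex set, which is closed by weak compactness. By separation, (2.1) is equivalent to
$$\min_{w\text{ admissible}}\mathbb E\|w-h\|_M^2\le(1-\beta)\,\mathbb E\|h\|_M^2\qquad\text{for all }M\succ0.$$
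Here we used that a strictly separating $M$ is positive semidefinite and still separates after adding a small multiple of the identity.

In the inner product $\mathbb E\langle\cdot,\cdot\rangle_M$, the polar of the admissible cone is the closure of the set of fields $\lambda+y$, where $\lambda\in V$ is constant and $y$ takes values in the $M$-polar of $H_a$. By Moreau's decomposition, the minimum above equals $\mathbb E\|h\|_M^2-\inf_\lambda\mathbb E\|\Pi_a^M(h-\lambda)\|_M^2$. This proves the equivalence. ∎

### 2.2 Solutions Within Blocks and Certificates Between Blocks

An admissible field may take its values in a proper subspace of $V$. The next lemma shows that only the subspaces $V_S$ matter. For $S\subset[q]$ and $b\in S$, put
$$\gamma_b^S=\sum_{b'\in S}\pi_{b'}(e_{b'}-e_b).$$

**Lemma 2.3.** *Two letters linked at level $\alpha$ lie in a set $S$ with the following properties. It is contained in a block of $\mathcal P(\alpha)$, and $\pi(S)>\alpha$. There are $\theta>0$ and an admissible $w$ with $\ell(w)>\alpha$ such that*
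$$w\in\theta\gamma_a^S+(H_a\cap V_S)\ \text{ if }a\in S,\qquad w=0\ \text{ if }a\notin S.$$

*Proof.* Let $u$ be a field that links the two letters, and put $F_{bb'}=\mathbb E[u_{b'}1_{a=b}]$. The matrix $F$ has nonnegative off-diagonal entries and zero row and column sums. It is thus a circulation, so each component of the directed graph $\{F_{bb'}>0\}$ is strongly connected. Let $S$ be the component of the two letters.

Almost surely, $u$ is supported on the component of $a$. Hence $u^S=u1_{a\in S}$ is also the coordinate projection of $u$ onto $\mathbb R^S$. It follows that $u^S$ is admissible and $\ell(u^S)\ge\ell(u)>\alpha$. For $g\in\mathcal G$ of variance one, Cauchy–Schwarz gives $(\mathbb E\langle v,u^S\rangle g)^2\le\pi(S)\,\mathbb E\langle v,u^S\rangle^2$. Therefore $\pi(S)\ge\ell(u^S)>\alpha$.

If $\langle v,u^S\rangle=0$ almost surely, then $\sum_{b'}F_{bb'}(v_{b'}-v_b)=0$ for all $b\in S$. By the maximum principle, $v$ is constant on $S$. So the second moment matrix of $u^S$ has range $V_S$. The field $\gamma_a^S1_{a\in S}$ is admissible and $V_S$-valued. By continuity of $\ell$, we may take $w=u^S+\theta\gamma_a^S1_{a\in S}$ for small $\theta$. ∎

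Given a partition of the letters, let $t_b\in\{0,1\}^q$ be the indicator of the block of $b$. For $w\in H_b$, the number $-\langle t_b,w\rangle$ is the mass that $w$ moves out of this block.

**Lemma 2.4.** *Let $\alpha$ be regular, and consider the partition $\mathcal P(\alpha)$. For every $\varepsilon>0$ there is a field $z$ with*
$$\ell(z-\mathbb Ez)>1-\alpha,\qquad\mathbb E\operatorname{dist}^2(z,\,t_a+H_a^\circ)\le\varepsilon^2.$$

*Proof.* Choose $\alpha_0<\beta<\alpha$ with $\mathcal P(\alpha_0)=\mathcal P(\alpha)$. Decompose $L^2=\mathbb R\oplus\mathcal G\oplus\mathcal N$ orthogonally. Both $\mathcal G$ and $\mathcal N$ are separable and infinite-dimensional, so there is a unitary map $J:\mathcal N\to\mathcal G$. Any such map will do. The subspaces
$$\mathcal K=\{\sqrt\beta\,Ju+\sqrt{1-\beta}\,u:u\in\mathcal N\},\qquad\mathcal R=\mathbb R\oplus\{\sqrt{1-\beta}\,Ju-\sqrt\beta\,u:u\in\mathcal N\}$$
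are orthogonal complements of each other. They play the roles of the kernel and the row space of $A$.

Let $\mathcal W$ be the closed convex cone of fields $w\in\mathcal K^q$ with $w\in H_a$ almost surely. Its elements are admissible and have linearity at least $\beta>\alpha_0$. They move no mass between blocks, so $\mathbb E\langle t_a,w\rangle=0$ on $\mathcal W$.

Hence $-t_a$ lies in the polar of $\mathcal W$, which is the closure of $\mathcal R^q+\{y:y\in H_a^\circ\text{ a.s.}\}$. We obtain $z\in\mathcal R^q$ and such a $y$ with $\mathbb E\|z-t_a-y\|^2\le\varepsilon^2$. The definition of $\mathcal R$ gives $\ell(z-\mathbb Ez)\ge1-\beta$. ∎

## 3 Main Results

We first turn fields into matrices. Fix nonempty closed convex sets $Q_1,\dots,Q_q\subset\mathbb R^q$. For a field $w$ and a matrix $W\in\mathbb R^{N\times q}$, set
$$\rho(w)^2=\mathbb E\operatorname{dist}^2(w,Q_a),\qquad\rho(W)^2=\frac1N\sum_i\operatorname{dist}^2(w_i,Q_{x_i}).$$
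Call $W$ an *$(\varepsilon,R)$-copy* of $w$ if
$$\|W\|_\infty\le R,\qquad\|N^{-1}W^T\mathbb 1-\mathbb Ew\|\le\varepsilon,\qquad\rho(W)\le\rho(w)+\varepsilon.$$
The copies form a deterministic compact convex set.

The next proof uses a message passing iteration and the conditioning technique of Bolthausen [Bo] and Bayati and Montanari [BM]. We do not need the iteration to converge, because its residuals telescope and we can average the iterates.

**Lemma 3.1.** *Let $G\in\mathbb R^{n\times N}$ be standard Gaussian with $n/N\to\beta\in(0,1)$, and let $\ell(w)>\beta$. For every $\varepsilon>0$ there is $R$ such that w.h.p. some $(\varepsilon,R)$-copy $W$ of $w$ satisfies $\|GW\|\le\varepsilon N$.*

*Proof.* The case $w=0$ is trivial.

*Normalization.* Approximating $w$ in $L^2$ within the range of $\mathbb Eww^T$, we may assume that it is a bounded continuous function of $a$ and $g=(g_1,\dots,g_p)$. Write $w=\Phi u$, where $\Phi\in\mathbb R^{q\times r}$ is injective and $\mathbb Euu^T=I_r$. The matrix $L=\mathbb Eug^T$ satisfies $LL^T\succeq\beta I$. With an independent standard Gaussian vector $g'$, put
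$$h=\sqrt\beta\,(LL^T)^{-1}Lg+\big(I-\beta(LL^T)^{-1}\big)^{1/2}g'.$$
Then $h\sim\mathcal N(0,I_r)$ and $\mathbb Ehu^T=\sqrt\beta I$. Regressing $g$ on $h$, we can write $u=\varphi(a,s,h)$, where $a,s,h$ are independent and $\varphi$ is bounded and continuous.

Draw i.i.d. copies $s_i$ of $s$, independent of $G$. For $Z\in\mathbb R^{N\times r}$, let $\varphi(Z)$ have the rows $\varphi(x_i,s_i,z_i)$.

*Conditioning.* Fix an integer $T$. We expose $G$ in $T$ rounds, each consisting of $r$ left queries $G^Tf$ followed by $r$ right queries $Gf'$. Every query vector is a unit vector determined by the past and orthogonal to the earlier ones on its side. In each answer, replace the components along the earlier query vectors of the other side by fresh standard Gaussians.

Given the past, the compression of $G$ to the orthogonal complements of the earlier queries is standard Gaussian. The modified answers are therefore independent standard Gaussian vectors, independent of the $s_i$.

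Collect the left queries in $F\in\mathbb R^{n\times rT}$ and their modified answers in $\Theta\in\mathbb R^{N\times rT}$. Collect the right queries in $F'$ and their modified answers in $\Xi$. If $f$ precedes $f'$, the corresponding entry of $\Theta^TF'$ equals $f^TGf'$. Otherwise it is one of the fresh Gaussians. Hence
$$GF'=\Xi+F\Theta^TF'+O_{\mathbb P}(1).\tag{3.1}$$

*Iteration.* Start with a deterministic $Y_1\in\mathbb R^{n\times r}$ with orthonormal columns, and define
$$U_k=\varphi(\Theta F^TY_k),\qquad Y_{k+1}=-\frac{\Xi F'^TU_k}{\sqrt{nN}}.$$
In round $k$, choose the left queries so that the columns of $Y_k$ lie in the span of the left queries made so far. Then do the same on the right for $U_k$. Later queries are orthogonal to these columns, so the definitions use only answers that are already available.

We have $\Xi^T\Xi/n\to I$ in probability. By the uniform law of large numbers, the matrices
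$$N^{-1}\varphi(\Theta O)^T\varphi(\Theta O)\qquad\text{and}\qquad N^{-1}\Theta^T\varphi(\Theta O)$$
converge in probability, uniformly for $O$ in compact subsets of $\mathbb R^{rT\times r}$. The limits are continuous in $O$, and they equal $I$ and $\sqrt\beta\,O$ when $O^TO=I$. Taking $O=F^TY_k$, we obtain by induction
$$Y_k^TY_k\to I,\qquad U_k^TU_k/N\to I,\qquad F\Theta^TU_k=N\sqrt\beta\,Y_k+o_{\mathbb P}(N).$$
Multiplying (3.1) by $F'^TU_k$ now gives
$$GU_k=N\sqrt\beta\,(Y_k-Y_{k+1})+o_{\mathbb P}(N).$$

The same law of large numbers shows that each $U_k\Phi^T$ is w.h.p. a copy of $w$. So is their average $W$, by convexity. Telescoping gives $\|GW\|\le2\|\Phi\|N/T+o_{\mathbb P}(N)$, and we take $T$ large. ∎

We pass to non-Gaussian entries by Lindeberg's method, applied to a free energy as in [KM].

**Lemma 3.2.** *Let $n_1,n_2\le N$, fix $R,\varepsilon>0$, and let $\Omega\subset[-R,R]^{n_2\times q}\times[-R,R]^{n_1\times q}$ be deterministic. For $M\in\mathbb R^{n_1\times n_2}$, put*
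$$\Psi(M)=N^{-1/2}\inf_{(U,Y)\in\Omega}\|N^{-1/2}MU-Y\|.$$
*If $\Psi(G)\le\varepsilon$ w.h.p. for standard Gaussian $G$, then $\Psi(M)\le2\varepsilon$ w.h.p. when $M$ has i.i.d. entries distributed as those of $D$.*

*Proof.* By (S), there is a net $\Omega'\subset\Omega$ of cardinality at most $e^{CN}$ on which the Gaussian value is w.h.p. at most $1.1\varepsilon$. Let $y_j$ be the rows of $N^{-1/2}MU-Y$, and set
$$f(M)=-\frac1{\tau N}\log\sum_{\Omega'}\exp\Big(-\tau\sum_j\|y_j\|^2\Big).$$
For a large constant $\tau$, this lies between $\min_{\Omega'}N^{-1}\sum_j\|y_j\|^2-\varepsilon^2$ and that minimum. Let $\chi$ be a smooth function with values in $[0,1]$ that vanishes below $2\varepsilon^2$ and equals one above $3\varepsilon^2$. Then $\mathbb E\chi(f(G))\to0$, and it suffices to prove the same for $M$.

Write $[\cdot]$ for the Gibbs average on $\Omega'$. The first two derivatives of $\|y_j\|^2$ in $M_{ji}$ are $O(\|y_j\|/\sqrt N)$ and $O(1/N)$, and the third vanishes. Therefore
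$$|\partial_{ji}^3\,\chi(f)|\le CN^{-5/2}\big[(1+\|y_j\|)^3\big].$$
Removing the factor $e^{-\tau\|y_j\|^2}$ from the Gibbs weights can only increase the right side, by Chebyshev's association inequality. The resulting weights do not depend on row $j$.

Suppose that $M_{ji}=s$ and that the other entries are independent, each with one of the two distributions. For fixed $(U,Y)$ we then have $\mathbb E(1+\|y_j\|)^3\le C(1+|s|)^3$. By Taylor's formula and the equality of the first two moments, exchanging one entry changes $\mathbb E\chi(f)$ by $O(N^{-5/2})$. There are at most $N^2$ entries. ∎

**Proposition 3.3.** *Let $w$ be a field and $\varepsilon>0$. There is $R$ such that the following hold w.h.p.*

*(i) If $\ell(w)>\alpha$ and $w\in Q_a$ almost surely, there is an $(\varepsilon,R)$-copy $W$ of $w$ with $w_i\in Q_{x_i}$ for all $i$ and $\|DW\|\le\varepsilon N$.*

*(ii) If $\ell(w)>1-\alpha$, there is $\Lambda\in\mathbb R^{m\times q}$ with $\|\Lambda\|_\infty\le R$, $\Lambda^T\mathbb 1=0$ and $\rho(N^{-1/2}D^T\Lambda)\le\rho(w)+\varepsilon$.*

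*Proof.* It suffices to obtain errors $C\varepsilon$ with $C$ independent of $\varepsilon$.

For (i), apply Lemma 3.1, and then Lemma 3.2 to the pairs $(W,0)$ with $W$ a copy. Project the rows of the resulting matrix onto the sets $Q_{x_i}$. This keeps the entries bounded and changes $W$ by at most $\varepsilon\sqrt N$, so (S) gives the claim.

For (ii), let $G\in\mathbb R^{m\times N}$ be Gaussian. Its row space is distributed as the kernel of an $(N-m)\times N$ Gaussian matrix. By Lemma 3.1 and (S), w.h.p. there are an $(\varepsilon,R)$-copy $Z$ and a matrix $\Lambda$ with
$$\|N^{-1/2}G^T\Lambda-Z\|\le C\varepsilon\sqrt N,\qquad\|\Lambda\|\le CR\sqrt N.$$
Take $Z$ to be the copy of least norm among those closest to the row space, and $\Lambda=\sqrt N(GG^T)^{-1}GZ$. Then $Z$ depends only on the row space, so each column of $\Lambda$ has a rotation-invariant distribution.

Truncate the entries of $\Lambda$ at a sufficiently large constant and subtract the column means. By rotation invariance and the law of large numbers, this changes $\Lambda$ by at most $\varepsilon\sqrt N$ w.h.p. Now apply Lemma 3.2 with $M=D^T$ to the pairs $(\Lambda,Z)$ in which $Z$ is a copy and $\Lambda$ is bounded with zero column sums. ∎

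### 3.1 Precise Statement and Proof of Theorem 1.1

Proposition 3.3 provides only approximate solutions and certificates. To draw exact conclusions, we need to know that vectors in the kernel and in the row space are well spread. Put
$$\bar A=N^{-1/2}\begin{bmatrix}D\\ \mathbb 1^T\end{bmatrix}.$$
Then $\ker\bar A\subset\ker A$, and w.h.p. $\bar A$ has bounded operator norm. The following are standard estimates of Kashin type, adjusted to the bias.

**Lemma 3.4.** *The following hold w.h.p.*

*(i) $\sqrt N\|u\|\le C(\|u\|_1+\|Au\|)$ for all $u\in\mathbb R^N$.*

*(ii) If $\pi(S)>\alpha$, then $\|(\bar A^T\nu)_{I_S}\|_1\ge c\sqrt N\|\nu\|$ for all $\nu\in\mathbb R^{m+1}$.*

*Proof.* Let $k=\lfloor\eta N\rfloor$ for a small constant $\eta$. We use twice that deleting the $k$ largest entries of a vector $y$ leaves Euclidean norm at most $\|y\|_1/\sqrt k$.

(i) Let $P$ project $\mathbb R^m$ onto $\mathbb 1^\perp$, so that $\|Au\|\ge\|PDu\|$. For a fixed unit vector $u$, the entries of $Du$ are independent, centered and uniformly subgaussian, with variance one. By Bernstein's inequality, $\|PDu\|^2\ge m/2$ with probability at least $1-Ce^{-cm}$. A net argument and (S) give $\|PDu\|\ge c\sqrt N\|u\|$ for all $k$-sparse $u$, provided $\eta$ is small. For general $u$, apply this to its $k$ largest entries and bound the contribution of the rest by (S).

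(ii) Write $I=I_S$. By (S) and a union bound, for small $\eta$ every matrix obtained by deleting $k$ rows of $D_I^T$ has smallest singular value at least $c\sqrt N$. Hence $\|D_I^T\nu'\|_1\ge c_1N\|\nu'\|$ for all $\nu'\in\mathbb R^m$. For $\nu=(\nu',\nu_0)$ and $y=(\bar A^T\nu)_I$, this gives
$$\|y\|_1\ge c_1\sqrt N\|\nu'\|-\sqrt N|\nu_0|.\tag{3.2}$$

For small $\kappa>0$, the field $(g_1+\kappa)1_{a\in S}\,e_1$ has linearity $\pi(S)/(1+\kappa^2)>\alpha$. Apply Proposition 3.3(i) with $Q_b=\mathbb Re_1$ for $b\in S$ and $Q_b=\{0\}$ otherwise. We obtain a vector $u$ supported on $I$ with $\|u\|_\infty\le R$, $\|Du\|\le\varepsilon N$ and $\langle\mathbb 1,u\rangle\ge c_2N$, where $c_2=\kappa\pi(S)/2$. Pairing $u$ with $y$ yields
$$c_2\sqrt N|\nu_0|\le R\|y\|_1+\varepsilon\sqrt N\|\nu'\|.$$
For $\varepsilon\le c_1c_2/2$, this and (3.2) bound both $\|\nu'\|$ and $|\nu_0|$ by $C\|y\|_1/\sqrt N$. ∎

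For a partition $\mathcal P$ of the letters, let $\Gamma\in\{0,1\}^{q\times|\mathcal P|}$ have the block indicators as its columns. Thus $X_0\Gamma$ records the block of each $x_i$. Put $V_{\mathcal P}=\ker\Gamma^T=\bigoplus_{S\in\mathcal P}V_S$. A vector in $H_b\cap V_{\mathcal P}$ is supported on the block of $b$.

**Lemma 3.5.** *Let $\mathcal P=\mathcal P(\alpha)$. Then w.h.p. every $Y\in\mathbb R^{(m+1)\times q}$ with rows in $V_{\mathcal P}$ equals $\bar AW$ for some $W\in\mathcal H$ with rows in $V_{\mathcal P}$ and $\|W\|\le C\|Y\|$.*

*Proof.* The spaces $V_S$, with $S$ as in Lemma 2.3, span $V_{\mathcal P}$. Since $\mathcal H$ is a convex cone, it suffices to treat matrices $Y$ with rows in one such $V_S$.

Apply Proposition 3.3(i) to the field of Lemma 2.3. We get a matrix $W^*$ with $\|W^*\|_\infty\le R$ and $\|\bar AW^*\|\le2\varepsilon\sqrt N$. Its rows vanish outside $I_S$ and lie in $\theta\gamma_{x_i}^S+(H_{x_i}\cap V_S)$ for $i\in I_S$.

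Let $\Lambda\in\mathbb R^{(m+1)\times q}$ have rows in $V_S$, and put $Z=\bar A^T\Lambda$. For $i\in I_S$ write $z_i=p_i+n_i$, where $p_i$ is the projection of $z_i$ onto $H_{x_i}\cap V_S$. Among the coordinates in $S$, the vector $n_i\in V_S$ is largest at $x_i$. Hence $\langle n_i,w_i^*\rangle\le\theta\langle n_i,\gamma_{x_i}^S\rangle\le-c_0\|n_i\|_1$, with $c_0$ independent of $\varepsilon$. Therefore
$$-2\varepsilon\sqrt N\|\Lambda\|\le\langle Z,W^*\rangle\le(R+c_0)\sum_{i\in I_S}\|p_i\|_1-c_0\sum_{i\in I_S}\|z_i\|_1.$$
The last sum is at least $c\sqrt N\|\Lambda\|$ by Lemma 3.4(ii). For small $\varepsilon$ we conclude that
$$\Big(\sum_{i\in I_S}\|p_i\|^2\Big)^{1/2}\ge c'\|\Lambda\|.$$
The left side is the support function, at $\Lambda$, of the compact convex set of all $\bar AW$ with $W\in\mathcal H$, rows in $V_S$ and $\|W\|\le1$. This set thus contains every $Y$ with rows in $V_S$ and $\|Y\|\le c'$. ∎

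**Proposition 3.6.** *Let $\mathcal P$ be any partition for which the conclusions of Lemmas 2.4 and 3.5 hold at the rate $\alpha$. Then w.h.p.*
$$\|AW\Gamma\|\ge c\sqrt N\,\|W\Gamma\|\qquad\text{for all }W\in\mathcal H.\tag{3.3}$$

*Proof.* Let $W\in\mathcal H$ and $U=W\Gamma$. We first replace $W$ by a matrix whose norm is controlled by that of $U$.

Let $W_1$ have the rows $\sum_bW_{ib}(e_b-e_{x_i})$, where the sum runs over the letters outside the block of $x_i$. Then $W_1\in\mathcal H$, $W_1\Gamma=U$ and $\|W_1\|\le\sqrt2\|U\|$. Put $\Gamma^+=(\Gamma^T\Gamma)^{-1}\Gamma^T$, so that $I-\Gamma\Gamma^+$ projects onto $V_{\mathcal P}$. By Lemma 3.5 there is $W_2\in\mathcal H$, with rows in $V_{\mathcal P}$ and norm at most $C\|U\|$, such that $\bar AW_2=-\bar AW_1(I-\Gamma\Gamma^+)$. The sum $W'=W_1+W_2\in\mathcal H$ satisfies
$$W'\Gamma=U,\qquad\|W'\|\le C_1\|U\|,\qquad\bar AW'=\bar AU\Gamma^+.\tag{3.4}$$

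Next take $z$ from Lemma 2.4 and put $\lambda=\mathbb Ez$. Apply Proposition 3.3(ii) to $z-\lambda$, with $Q_b=t_b-\lambda+H_b^\circ$. The matrix
$$Z=N^{-1/2}D^T\Lambda+\mathbb 1\lambda^T$$
is then within distance $2\varepsilon\sqrt N$ of a matrix with rows in $t_{x_i}+H_{x_i}^\circ$. Since $\langle t_{x_i},w_i'\rangle=-\frac12\|u_i\|_1$, we get
$$\langle Z,W'\rangle\le-\tfrac12\|U\|_1+2\varepsilon C_1\sqrt N\|U\|.$$

On the other hand, $\Lambda^T\mathbb 1=0$ implies $\Lambda^TD=\Lambda^TA$. The bias controls the column sums of $U$:
$$\mu\sqrt m\,\|U^T\mathbb 1\|=\|AU-DU\|\le\|AU\|+C\sqrt N\|U\|.$$
Together with (3.4), these two facts give
$$|\langle Z,W'\rangle|\le N^{-1/2}\|\Lambda\|\|AU\|+\|\lambda\|\|U^T\mathbb 1\|\le C_\varepsilon(\|AU\|+\|U\|).$$
Hence $\|U\|_1\le(4\varepsilon C_1\sqrt N+2C_\varepsilon)\|U\|+2C_\varepsilon\|AU\|$.

Lemma 3.4(i), applied to the columns of $U$, gives $\sqrt N\|U\|\le C_2(\|U\|_1+\|AU\|)$. Neither $C_1$ nor $C_2$ depends on $\varepsilon$. Choosing $\varepsilon=1/(8C_1C_2)$ proves (3.3) for large $N$. ∎

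**Theorem 3.7.** *Let $A$ be as in (1.1), let $\alpha$ be regular, and put $\mathcal P=\mathcal P(\alpha)$. The following hold w.h.p.*

*(i) Inequality (3.3) holds. For every $E$, every solution $X_*$ of $(P_{LS})$ satisfies*
$$\|X_*\Gamma-X_0\Gamma\|\le C\|E\|/\sqrt N.$$

*(ii) For $E=0$, some solution $X$ has $X_{ib}>0$ for every $i$ and every $b$ in the block of $x_i$. The solution set has dimension $\sum_{S\in\mathcal P}(|S|-1)(|I_S|-m)$.*

*In particular, $X_0$ is recovered stably for every $\alpha>\delta(\pi)$, and uniqueness fails for every $\alpha<\delta(\pi)$.*

*Proof.* Lemmas 2.4 and 3.5 make Proposition 3.6 applicable. The difference $W=X_*-X_0$ lies in $\mathcal H$, and $\|AW\|\le2\|E\|$ by optimality. This proves (i).

For (ii), let $W_0$ have the rows $\gamma_{x_i}^S$, where $S$ is the block of $x_i$. Lemma 3.5 gives $W\in\mathcal H$ with rows in $V_{\mathcal P}$ and $\bar AW=-\bar AW_0$. For small $s>0$, the matrix $X=X_0+s(W_0+W)$ is a solution with the stated positivity.

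By (i), all solutions vanish outside these positions. The affine hull of the solution set is therefore a translate of the direct sum of the spaces $\ker(A_{I_S})\otimes V_S$. If $|S|\ge2$, then $\bar A_{I_S}$ is onto by Lemma 3.5, so $A_{I_S}$ has rank $m$. This gives the dimension.

The last assertion follows from Proposition 2.2. If $\alpha<\delta(\pi)$ is critical, add rows to reach a regular rate below $\delta(\pi)$. Doing so can only shrink the solution set. ∎

### 3.2 Precise Statement and Proof of Theorem 1.2

**Theorem 3.8.**

*(i) If $\pi_b=1/q$ for all $b$, the only critical value is the number $\delta_q$ in (1.3). Below it, $\mathcal P(\alpha)$ has one block. Moreover, $\delta_3=5/12$ and $\delta_q\sim2\log q/q$ as $q\to\infty$.*

*(ii) Put $s_j=\pi_1+\dots+\pi_j$ and $\alpha_j=s_j\Delta(\pi_j/s_j)$ for $2\le j\le q$. Suppose that $\alpha_2>\dots>\alpha_q$, and set $\alpha_1=1$, $\alpha_{q+1}=0$. Then*
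$$\mathcal P(\alpha)=\big\{\{1,\dots,j\},\{j+1\},\dots,\{q\}\big\}\qquad\text{for }\alpha_{j+1}<\alpha<\alpha_j.$$

Since $\Delta(p)\to0$ as $p\to0$, the hypothesis of (ii) holds whenever the proportions decrease quickly enough.

*Proof.* (i) Let $g$ be the projection of $(g_1,\dots,g_q)$ onto $V$. Let $w$ be the Euclidean projection of $g$ onto $H_a$, and put $y=g-w\in H_a^\circ$.

The law of $(g,w)$ is invariant under simultaneous permutations of the coordinates. Hence $\mathbb Ew=0$, and both $\mathbb Eww^T$ and $\mathbb Ewg^T$ are multiples of the projection onto $V$. Since $\langle w,g\rangle=\|w\|^2$, both multiples equal $\kappa=\mathbb E\|w\|^2/(q-1)\in(0,1)$. It follows that
$$\mathsf Lw=\kappa g,\qquad\ell(w)=\kappa,\qquad\ell(y)=1-\kappa.$$
By symmetry, $w$ links all pairs of letters at every level below $\kappa$.

Let $\alpha>\kappa$. For small $\theta>0$, the field $z=e_a+y/\theta$ lies in $e_a+H_a^\circ$, and $\ell(z-\mathbb Ez)>1-\alpha$ by continuity. This is the conclusion of Lemma 2.4 for the partition into singletons, for which the conclusion of Lemma 3.5 is trivial. Proposition 3.6 therefore gives unique recovery w.h.p. By Theorem 3.7, $\delta(\pi)\le\alpha$. So $\kappa$ is the only critical value.

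To compute $\kappa$, condition on $a=1$. Then
$$w=\big(g_1-t,(g_2-t)_+,\dots,(g_q-t)_+\big),$$
where $t$ is the zero of the increasing function $t\mapsto t-g_1-\sum_{b\ge2}(g_b-t)_+$. By Gaussian integration by parts, $\mathbb E\langle w,g\rangle$ is the expected dimension of the smallest face of $H_1$ containing $w$. This equals $(q-1)\mathbb P(g_2>t)$. The event $g_2>t$ is the one in (1.3), so $\kappa=\delta_q$.

For $q=3$, the event is $\{g_2>g_1,\ 2g_2>g_1+g_3\}$. The normals of these two half-spaces form an angle of $30^\circ$, so its probability is $150/360=5/12$.

For the asymptotics, note that $\|w\|^2\le(g_1-\lambda)^2+\sum_{b\ge2}(g_b-\lambda)_+^2$ for every $\lambda$. Taking $\lambda=\sqrt{2\log q}$ gives $\mathbb E\|w\|^2\le2\log q+2$. For a lower bound, fix $j$ and pair $g$ with the vector in $H_1$ that equals $-1$ at the first position and $1/j$ at the positions of the $j$ largest among $g_2,\dots,g_q$. This gives $\mathbb E\|w\|^2\ge(2-o(1))\log q/(1+1/j)$, and $j$ is arbitrary.

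(ii) Let $u\in L^2$ have mean zero, and suppose that it is nonnegative on $\{a<j\}$, nonpositive on $\{a=j\}$ and zero on $\{a>j\}$. For $g\in\mathcal G$ of variance one and any $\lambda$,
$$\mathbb Eug=\mathbb Eu(g-\lambda)\le(\mathbb Eu^2)^{1/2}\big(\pi_j\mathbb E(g-\lambda)_-^2+s_{j-1}\mathbb E(g-\lambda)_+^2\big)^{1/2}.$$
Thus $\mathbb E(\mathsf Lu)^2\le\alpha_j\mathbb Eu^2$. Equality holds for
$$u^*=(g_1-\lambda)_+1_{a<j}-(g_1-\lambda)_-1_{a=j}$$
with the minimizing $\lambda$, for which $\mathbb Eu^*=0$.

Let $w$ be admissible with $\ell(w)>\alpha_{j+1}$. Apply the inequality successively to $w_q,\dots,w_{j+1}$, noting that $w_b=0$ forces $w=0$ on $\{a=b\}$. All these coordinates vanish. The letters $j+1,\dots,q$ are therefore singletons for $\alpha>\alpha_{j+1}$.

We show by induction on $j$ that $1,\dots,j$ lie in one block for $\alpha<\alpha_j$. The case $j=1$ is trivial. For $j\ge2$, consider also the problem in which the letters $1,\dots,j-1$ are merged into one letter $*$. The field $u^*(e_j-e_*)$ is admissible for it, so its threshold is at least $\alpha_j$.

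Take a regular $\alpha\in(\alpha_{j+1},\alpha_j)$. By induction, $1,\dots,j-1$ lie in one block. If $j$ were not in that block, $\mathcal H\Gamma$ would be exactly the cone of the merged problem, and (3.3) would give unique recovery for it. This contradicts Theorem 3.7 for the merged problem. Monotonicity of $\mathcal P(\alpha)$ extends the conclusion to all $\alpha<\alpha_j$. ∎
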